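# Riemannian stochastic optimization for rank-$p$ matrix completion from $p+1$ entries per column with a global convergence analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proposes a loss for rank-$p$ matrix completion on the Grassmann manifold. The usual least-squares loss is discontinuous, and we show that it can have spurious local minimizers even with unlimited data. Multiplying it by a Gram determinant gives a polynomial that still vanishes at the solution. If each column is observed in $q\ge p+1$ uniformly random positions, the expectation of this polynomial is exactly the loss of principal component analysis.

We give two global convergence analyses for a stream of independent, bounded, noiseless columns of length $n$. First, row-wise AMSGrad with momentum converges linearly from almost every initial point, with any prescribed probability below one, if its constant step size is small enough. Second, randomly initialized Riemannian stochastic gradient descent reaches accuracy $\varepsilon$ with $\tilde{\mathcal O}(n\log(1/\varepsilon))$ columns when the rank, $q$, the coherence and the conditioning are fixed. For a uniformly random subspace, the number of columns is also polynomial in the rank.

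Finally, we prove that no method has a linear rate in the worst case with $p$ entries per column. With $p+1$ entries, worst-case incoherent subspaces force an exponential dependence on the rank.

## 1 Introduction

Principal component analysis (PCA) and low-rank matrix completion (LRMC) are the two standard test problems for Riemannian stochastic optimization (Kasai et al., 2019; Sakai & Iiduka, 2025). Both ask for a $p$-dimensional subspace of $\mathbb R^n$ that fits the columns of a data matrix. In LRMC, only some entries of each column are known, and the usual loss is the least-squares residual on those entries.

This loss is discontinuous, and its barriers can block gradient descent (Dai et al., 2011). Boumal & Absil (2015) smoothed it by regularization, which moves the minimizer. Dai et al. (2012) replaced it with a geometric distance and obtained guarantees for rank one and for fully observed matrices. Stochastic gradient descent on the least-squares loss is known as GROUSE (Balzano et al., 2010). It has a local linear rate when the number of entries per column exceeds $p$ by coherence and logarithmic factors (Balzano & Wright, 2015). Zhang & Balzano (2016) proved its global convergence for fully observed columns.

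Guarantees for other methods fall into two groups. Methods based on an unbiased estimate of the matrix or its covariance need no warm start (De Sa et al., 2015) and can use two entries per column (Cao et al., 2023). However, their sample size grows polynomially in $1/\varepsilon$, even without noise. Methods with a linear rate use a warm start (Jin et al., 2016; Zhu et al., 2022) or many more than $p$ entries per column (Ma & Fattahi, 2024). Meanwhile, $p+1$ entries per column are enough to identify a generic subspace (Pimentel-Alarcón et al., 2016).

### 1.1 Motivations

Sakai & Iiduka (2025) gave a framework of Riemannian adaptive methods and proved, for smooth objectives and without momentum, a bound $\mathcal O(1/K+1/b)$ on the squared gradient norm after $K$ steps with a constant step size and mini-batch size $b$. Their AMSGrad performed well on PCA and less well on LRMC, and they suggested that a lack of smoothness might be the cause.

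We ask whether LRMC can be made as well behaved as PCA for these methods. In particular, can they find the true subspace from a random start, at a linear rate, with constant step and mini-batch sizes, from only $p+1$ entries per column?

### 1.2 Contributions

Our first contribution is a loss that turns LRMC into PCA in expectation. Let $U$ have orthonormal columns, and let $P_\Omega$ keep a uniformly random set $\Omega$ of $q\ge p+1$ coordinates. Proposition 2.2 shows that, for every $x$,
$$
\mathbb E_\Omega\Big[\det(U^\top P_\Omega U)\,\min_a\|P_\Omega(Ua-x)\|^2\Big]=\text{const}\cdot\|x-UU^\top x\|^2 .
$$
The quantity in brackets is a polynomial in $U$ and vanishes when $x\in\operatorname{span}U$. Without the determinant, the expectation can have spurious local minimizers (Proposition 2.1).

Our second contribution consists of two global convergence analyses. Both assume independent bounded columns, each with a fresh uniformly random $\Omega$.

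Theorem 3.3 treats noiseless data and adaptive methods with momentum and a monotone row-wise preconditioner. It gives linear convergence from almost every initial point, for every true subspace, when the step size is below a non-explicit threshold.

Theorem 3.4 gives quantitative bounds for Riemannian stochastic gradient descent (RSGD) and also allows bounded isotropic noise. Without noise, accuracy $\varepsilon$ is reached after
$$
K=\tilde{\mathcal O}\Big(\Big(1+\frac{n\Gamma}{b}\Big)\log\frac1\varepsilon\Big)
$$
steps. Here $\tilde{\mathcal O}$ hides a polynomial in $q$, the coherence $\mu$, the conditioning, the inverse failure probability and $\log(nKb)$. The factor $\Gamma$ is polylogarithmic for fixed $p$ and $\mu$, and it is constant when $q$ exceeds $\mu p^2$ by logarithmic factors. For a uniformly random subspace, $(n\log(1/\varepsilon))^{1+\eta}$ columns, times a polynomial in the rank and the conditioning, suffice at $q=p+1$ for any fixed $\eta>0$ (Corollary 3.6). For $p\ge2$, we know of no earlier polynomial-time method with a proved global linear rate at $q=p+1$.

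Our third contribution is a lower bound for all estimators (Theorem 4.1). A worst-case linear rate is impossible if $q\le p$. If $q=p+1$, high accuracy requires order $n(\mu/5)^p/p$ columns in the worst case.

The calculation behind Proposition 2.2 is the Cauchy–Binet argument of volume sampling (Deshpande et al., 2006; Dereziński & Warmuth, 2018). Determinant weights were used to remove the bias of distributed Newton steps by Dereziński & Mahoney (2019). We also borrow the determinant potential from De Sa et al. (2015) and Zhang & Balzano (2016), and the coordinates of Section 3.3 from analyses of Oja's method (Allen-Zhu & Li, 2017).

## 2 Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $j$-th row of $A$ is $A_{[j]}$, its singular values are $\sigma_l(A)$, and its adjugate is $\operatorname{adj}A$.

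Let $\mathrm{St}(p,n):=\{U\in\mathbb R^{n\times p}\mid U^\top U=I_p\}$. A point of the Grassmann manifold $\mathrm{Gr}(p,n)$ is represented by any basis $U\in\mathrm{St}(p,n)$. Its tangent vectors are represented by the matrices $\eta$ with $U^\top\eta=0$, and $\operatorname{grad}f(U)=(I-UU^\top)\nabla f(U)$. We use the polar retraction
$$
R_U(\eta):=(U+\eta)(I_p+\eta^\top\eta)^{-1/2}.
$$
Errors are measured by the metric
$$
\operatorname{dist}(U,U'):=\|(I-UU^\top)U'\|_F=\Big(\sum_{l=1}^p\sin^2\theta_l\Big)^{1/2},
$$
where the $\theta_l$ are the principal angles. We call $U$ *$\mu$-incoherent* if $\|U_{[j]}\|^2\le\mu p/n$ for all $j$.

Let $\Omega$ be a uniformly random $q$-element subset of $\{1,\dots,n\}$, with coordinate projection $P_\Omega$. Except in Section 4, we assume $q\ge p+1$. A fixed set of $i$ indices is contained in $\Omega$ with probability $\pi_i:=\binom qi/\binom ni$, and
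$$
\frac1n\le\frac{\pi_{i+1}}{\pi_i}=\frac{q-i}{n-i}\le\frac qn\qquad(0\le i\le p). \tag{1}
$$

### 2.1 The least-squares loss

The loss used for LRMC by Sakai & Iiduka (2025) and in much earlier work is
$$
f^{\rm ls}_{x,\Omega}(U):=\frac12\min_{a\in\mathbb R^p}\|P_\Omega(Ua-x)\|^2 .
$$
Averaging it over all $\Omega$ does not remove its defects.

**Proposition 2.1.** *Let $p=1$ and $q=2$. For every sufficiently large odd $n$, there is a $2$-incoherent unit vector $x$ such that $\mathbb E_\Omega[f^{\rm ls}_{x,\Omega}]$ is discontinuous, has an unbounded gradient, and has a local minimizer that is not global.*

*Proof.* See Appendix A. ∎

### 2.2 Proposed loss and algorithm

We propose the loss
$$
f_{x,\Omega}(U):=\frac{\det(U^\top P_\Omega U)}{\pi_{p+1}}\,f^{\rm ls}_{x,\Omega}(U). \tag{2}
$$
It depends only on the observed entries $P_\Omega x$.

**Proposition 2.2.** *Let $x\in\mathbb R^n$ and $U\in\mathrm{St}(p,n)$.*

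1. *$f_{x,\Omega}$ is a nonnegative polynomial that is well defined on $\mathrm{Gr}(p,n)$. It vanishes if $x\in\operatorname{span}U$.*
2. *$\mathbb E_\Omega[f_{x,\Omega}(U)]=\frac12\|x-UU^\top x\|^2$ and $\mathbb E_\Omega[\operatorname{grad}f_{x,\Omega}(U)]=-(I-UU^\top)xx^\top U$.*
3. *Let $G:=U^\top P_\Omega U$ and $A:=P_\Omega U\operatorname{adj}G$. Let $r:=P_\Omega(x-Ua)$ for a least-squares solution $a$. Then*
$$
\operatorname{grad}f_{x,\Omega}(U)=\frac1{\pi_{p+1}}\Big[(\|r\|^2I-rx^\top)A-\|r\|^2\det(G)\,U\Big]. \tag{3}
$$

*Proof.* Let $Z:=[U,x]\in\mathbb R^{n\times(p+1)}$. The Schur complement formula and the Cauchy–Binet formula give
$$
\det(G)\|r\|^2=\det(Z^\top P_\Omega Z)=\sum_{S\subset\Omega,\ |S|=p+1}\det(Z_S)^2,
$$
where $Z_S$ consists of the rows in $S$. If $G$ is singular, all three expressions vanish. This proves the first claim.

The expectation of the right-hand side is $\pi_{p+1}\det(Z^\top Z)=\pi_{p+1}\|x-UU^\top x\|^2$. Differentiating on the manifold completes the second claim.

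If $G$ is invertible, then $\nabla\det G=2A$, $\nabla\|r\|^2=-2ra^\top$ and $\det(G)a^\top=x^\top A$. Since $U^\top r=0$ and $U^\top A=\det(G)I_p$, projection gives (3). If $G$ is singular, then $U$ minimizes $f_{x,\Omega}$ and $A^\top A=\det(G)\operatorname{adj}G=0$, so both sides of (3) vanish. ∎

We minimize the expectation of (2) with the following instance of the framework of Sakai & Iiduka (2025).

---

**Algorithm 1.** Riemannian adaptive method for the loss (2).

**Require:** $U_1\in\mathrm{St}(p,n)$, step size $\alpha>0$, mini-batch size $b\ge1$, $\beta_1\in[0,1)$, maps $(\psi_k)_{k\ge1}$.

Set $m_0=0$. For $k=1,2,\dots$:

1. Draw $b$ new samples $(x,\Omega)$, and let $g_k$ be the average of their gradients (3) at $U_k$.
2. $m_k=\beta_1m_{k-1}+(1-\beta_1)g_k$.
3. $H_k=\psi_k(g_1,\dots,g_k)$, a positive diagonal $n\times n$ matrix.
4. $U_{k+1}=R_{U_k}\big(-\alpha(I-U_kU_k^\top)H_k^{-1}m_k\big)$.

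---

RSGD is the case $\beta_1=0$, $H_k=I$. *Row-wise AMSGrad* starts from $v_0=\hat v_0=0\in\mathbb R^n$ and uses
$$
v_{k,j}=\beta_2v_{k-1,j}+(1-\beta_2)\|(g_k)_{[j]}\|^2,\qquad \hat v_k=\max(\hat v_{k-1},v_k),\qquad H_k=\operatorname{diag}(\sqrt{\hat v_k})+\epsilon I,
$$
where $\beta_2\in[0,1)$ and $\epsilon>0$. Scaling by rows commutes with a change of basis of the subspace. For $p=1$, this is Algorithm 2 of Sakai & Iiduka (2025). For both methods, an iteration costs $\mathcal O(bqp^2+np^2)$ operations.

## 3 Convergence analysis

### 3.1 Assumptions and useful lemmas

**Assumption 3.1.** There is a matrix $U_\star\in\mathrm{St}(p,n)$ for which the following hold.

- **(A1)** The samples $(x,\Omega)$ are independent and identically distributed, and $\Omega$ is uniform and independent of $x$.
- **(A2)** $x=U_\star s+\xi$, where $\|s\|\le1$ and $\mathbb E[ss^\top]=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda:=\min_l\lambda_l>0$.
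- **(A3)** $\mathbb E[s\xi^\top]=0$, $\mathbb E[\xi\xi^\top]$ is a multiple of $I$, and $\|\xi\|_\infty\le\varsigma/\sqrt n$ for some $\varsigma\in[0,1]$.

(A1) holds for one pass over independent columns. It also holds for a fixed matrix if each sample reveals freshly chosen entries of a random column. It does not cover repeated passes over the same observations. In (A2), the bound on $s$ is a normalization of bounded data, a rotation of $U_\star$ always makes $\Lambda$ diagonal, and $1/\lambda$ measures the conditioning. The noiseless case is $\varsigma=0$.

Let $\mathbb E_k$ denote the expectation over the $k$-th mini-batch, and let $M_k:=U_\star^\top U_k$. Proposition 2.2 gives
$$
\mathbb E_k[g_k]=-(I-U_kU_k^\top)U_\star\Lambda M_k. \tag{4}
$$
We control the size of a stochastic gradient through the weight
$$
w(U,\Omega):=\frac1{\pi_p}\det\Big(U^\top P_\Omega U+\frac1{np}I_p\Big).
$$

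**Lemma 3.2.** *Let $U\in\mathrm{St}(p,n)$ and $w:=w(U,\Omega)$.*

1. *Let $\beta:=nw\|r\|\,\|P_\Omega x\|$. Then $\operatorname{grad}f_{x,\Omega}(U)=S-cU$, where $S=P_\Omega S$, $\|S\|\le\sqrt{np}\,\beta$ and $0\le c\le\beta$.*
2. *$\mathbb E_\Omega[w]\le e$, and $\mathbb E_\Omega[w\,\mathbf 1_{\{j\in\Omega\}}]\le e(\|U_{[j]}\|^2+q/n)$ for all $j$.*

*Proof.* See Appendix B. ∎

### 3.2 Convergence analysis of Algorithm 1

Let $\Phi(U):=-\log\big(\det(U_\star^\top U)^2\big)=-\sum_l\log\cos^2\theta_l$. This is finite for almost every $U$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds with $\varsigma=0$ and that $\Phi(U_1)<\infty$. Suppose that there are constants $\nu_\pm>0$ with $\nu_-I\preceq H_{k+1}^{-1}\preceq H_k^{-1}\preceq\nu_+I$ for all $k$. Then, for every $\delta\in(0,1)$, there exist $\alpha_0,c>0$ such that, for each $\alpha\in(0,\alpha_0]$, with probability at least $1-\delta$,*
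$$
\operatorname{dist}(U_k,U_\star)^2\le\frac{4\Phi(U_1)}{\delta}(1-c\alpha)^{k-1}\qquad\text{for all }k\ge1 .
$$

**Remark:** No incoherence is assumed. The gradients (3) are bounded, so row-wise AMSGrad satisfies the condition on $H_k$. The constants $\alpha_0$ and $c$ depend on the problem, $U_1$, $\delta$, $\beta_1$ and $\nu_\pm$.

*Proof.* In this proof, constants do not depend on $\alpha$ or $k$, and $\alpha$ is sufficiently small. Write $\Phi_k:=\Phi(U_k)$ and $\gamma_k:=\operatorname{grad}\Phi(U_k)$. Set $B:=4\Phi_1/\delta$ and $H_0^{-1}:=\nu_+I$.

Consider a step with $\Phi_k\le B$. Since $m_k$ is bounded, the step stays in the compact set $\{\Phi\le B+1\}$. On this set $\Phi$ is smooth and $\operatorname{dist}^2\le\Phi\le C\operatorname{dist}^2$.

With $W:=(I-U_kU_k^\top)U_\star$, we have $\gamma_k=-2WM_k^{-\top}$. In the inner product with (4), the factors $M_k$ cancel:
$$
\mathbb E_k\langle\gamma_k,H_{k-1}^{-1}g_k\rangle=2\operatorname{tr}(W^\top H_{k-1}^{-1}W\Lambda)\ge2\nu_-\lambda\|W\|_F^2\ge3c\,\Phi_k \tag{5}
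$$
for some $c>0$. Moreover, $\|r\|\le\|W\|_F$ for every sample, so Lemma 3.2 gives $\|g_k\|_F+\|\gamma_k\|_F\le C\sqrt{\Phi_k}$. Smoothness of $\Phi$ and convexity of the squared norm give
$$
\Phi_{k+1}\le\Phi_k-\alpha\langle\gamma_k,H_k^{-1}m_k\rangle+C\alpha^2\|m_k\|_F^2,\qquad \|m_k\|_F^2\le\beta_1\|m_{k-1}\|_F^2+C\Phi_k. \tag{6}
$$

Let $\kappa:=\beta_1/(1-\beta_1)$, $z_k:=\langle\gamma_k,H_{k-1}^{-1}m_{k-1}\rangle$ and $t_k:=\operatorname{tr}(H_{k-1}^{-1}-H_k^{-1})$. We have $(1+\kappa)m_k=g_k+\kappa m_{k-1}$ and $\|\gamma_{k+1}-\gamma_k\|_F\le C\alpha\|m_k\|_F$. Hence
$$
\langle\gamma_k,H_k^{-1}m_k\rangle+\kappa z_{k+1}\ge\langle\gamma_k,H_{k-1}^{-1}g_k\rangle+\kappa z_k-C\alpha\|m_k\|_F^2-Ct_k\sqrt{\Phi_k}\,\|m_k\|_F. \tag{7}
$$

Define
$$
\mathcal E_k:=\Phi_k-\alpha\kappa z_k+\alpha^{3/2}\|m_{k-1}\|_F^2 .
$$
The inequality $\alpha\sqrt\Phi\,\|m\|_F\le\alpha^{1/4}(\Phi+\alpha^{3/2}\|m\|_F^2)$ shows that $\mathcal E_k=(1+\mathcal O(\alpha^{1/4}))(\Phi_k+\alpha^{3/2}\|m_{k-1}\|_F^2)$ whenever $\Phi_k\le B+1$. Together with (6) and (7), it also gives $\mathcal E_{k+1}\le\mathcal E_k'+C\alpha^{1/4}t_k\mathcal E_k$, where
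$$
\mathcal E_k':=\mathcal E_k-\alpha\langle\gamma_k,H_{k-1}^{-1}g_k\rangle+C\alpha^{3/2}\Phi_k-\frac{1-\beta_1}{2}\alpha^{3/2}\|m_{k-1}\|_F^2 .
$$

For small $\alpha$, we have $\mathcal E_k'\ge\mathcal E_k/4$, and thus $\mathcal E_{k+1}\le\exp(4C\alpha^{1/4}t_k)\,\mathcal E_k'$. By (5), $\mathbb E_k[\mathcal E_k']\le(1-c\alpha)\mathcal E_k$. Therefore
$$
\mathcal M_k:=(1-c\alpha)^{1-k}\exp\big(4C\alpha^{1/4}\operatorname{tr}H_{k-1}^{-1}\big)\,\mathcal E_k,
$$
stopped at the first $k$ with $\Phi_k>B$, is a nonnegative supermartingale. It satisfies $\mathcal M_1\le2\Phi_1$.

By the maximal inequality, with probability at least $1-\delta$ it never exceeds $2\Phi_1/\delta$. On this event, $\Phi_k\le2\mathcal E_k\le B(1-c\alpha)^{k-1}$ up to and including the stopping time. The stopping time is therefore infinite, which proves the claim. ∎

### 3.3 Convergence analysis of RSGD from a random initial point

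The next theorem gives the dependence on the dimension and the mini-batch size. For a number of steps $K$ and $\delta\in(0,1/2]$, let
$$
L:=\log\frac{nKb}{\delta},\qquad \Pi:=\frac{q\mu L}{\lambda\delta},\qquad \bar\mu:=\mu+\frac Lp .
$$

**Theorem 3.4.** *There are absolute constants $C_0$ and $C$ for which the following holds. Suppose that Assumption 3.1 holds, $n\ge2p$, and $U_1$ is uniformly distributed on $\mathrm{St}(p,n)$, independently of the data. Define $\Gamma$ according to any one of the following cases.*

- *(a) $U_\star$ is $\mu$-incoherent, and $\Gamma:=(C_0\bar\mu)^p$.*
- *(b) $U_\star$ is $\mu$-incoherent, $q\ge C_0\bar\mu p^2L$, and $\Gamma:=C_0$.*
- *(c) $U_\star$ is drawn uniformly from $\mathrm{St}(p,n)$, independently of $U_1$ and all $(s,\xi,\Omega)$. In this case, $\mu:=C_0L$ and $\Gamma:=C_0p^2\exp\big(2\sqrt{L\log(p+1)}\big)$.*

*If $\omega:=\alpha(1+n\Gamma/b)\le\Pi^{-C}$, then, with probability at least $1-\delta$, RSGD satisfies*
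$$
\operatorname{dist}(U_k,U_\star)\le\Pi^C\Big[\sqrt n\Big(1-\frac{\alpha\lambda}2\Big)^{k-1}+\varsigma\sqrt\omega\Big]\qquad\text{for all }k\le K+1 .
$$

**Remark:** With the largest admissible step size and $\varsigma=0$, the error is at most $\varepsilon$ once $K\ge\Pi^{C'}(1+n\Gamma/b)\log(2/\varepsilon)$, for an absolute constant $C'$. This bound decreases in proportion to $1/b$ until $b$ reaches $n\Gamma$. The error floor comes only from the noise $\xi$; the missing entries do not create one.

From now on, $A\lesssim B$ means $A\le\Pi^{C''}B$ for an absolute constant $C''$. When $M_k$ is invertible, we use the coordinates
$$
Y_k:=U_kM_k^{-1}=U_\star+T_k,\qquad U_\star^\top T_k=0 .
$$
The singular values of $T_k$ are the tangents of the principal angles, so $\operatorname{dist}(U_k,U_\star)\le\|T_k\|_F$. We compare the iterates with the reference sequence
$$
\bar T_k:=T_1(I-\alpha\Lambda)^{k-1},\qquad \bar Y_k:=U_\star+\bar T_k,\qquad \bar U_k:=\bar Y_k(\bar Y_k^\top\bar Y_k)^{-1/2},
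$$
and write $\bar w_k:=w(\bar U_k,\Omega)$.

**Lemma 3.5.** *In each case of Theorem 3.4, there is an event $\mathcal A$, determined by $(U_\star,U_1)$ and of probability at least $1-\delta/2$, with the following properties.*

1. *On $\mathcal A$, $U_\star$ is $\mu$-incoherent, $M_1$ is invertible, and for all $v$, $j$ and $k$,*
$$
\sqrt n\,\|v\|\lesssim\|T_1v\|,\qquad \|(T_1)_{[j]}\|\lesssim1,\qquad \|(\bar U_k)_{[j]}\|\lesssim n^{-1/2}.
$$
2. *$\mathbb E[\mathbf 1_{\mathcal A}\,\bar w_k\mathbf 1_{\{\bar w_k>\Gamma\}}]\le e^{-L}/8$ for all $k$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.4.* We work on $\mathcal A$.

**Step 1: the recursion.** Let
$$
J_k:=\alpha U_\star^\top g_kM_k^{-1},\qquad \Delta_k:=\alpha(I-Y_kU_\star^\top)g_kM_k^{-1}.
$$
The matrices $U_{k+1}$ and $U_k-\alpha g_k$ have the same span. Thus, if $I-J_k$ is invertible, so is $M_{k+1}$, and
$$
Y_{k+1}=(Y_k-\alpha g_kM_k^{-1})(I-J_k)^{-1}=Y_k-\Delta_k-\Delta_kJ_k(I-J_k)^{-1}. \tag{8}
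$$
We have $(I-Y_kU_\star^\top)U_k=0$ and $(I-Y_kU_\star^\top)U_\star=-T_k$. So (4) gives
$$
\mathbb E_k[\Delta_k]=\alpha T_k\Lambda,\qquad \mathbb E_k[J_k]=-\alpha(I-M_kM_k^\top)\Lambda. \tag{9}
$$

**Step 2: scaling.** The columns of $T_k$ decay at different rates, so we give each its own scale. Let
$$
\rho:=1-\frac{\alpha\lambda}2,\qquad h_k:=\min\{1,\ \varsigma+\sqrt n\rho^{k-1}\},\qquad D_k:=\sqrt n(I-\alpha\Lambda)^{k-1}+h_kI .
$$
Since $1-\alpha\lambda_l\le\rho^2$, we have
$$
h_kI\preceq D_k\preceq2(\varsigma+\sqrt n\rho^{k-1})I. \tag{10}
$$
Define
$$
E_k:=\sqrt n\,(T_k-\bar T_k)D_k^{-1},\qquad \hat\Delta_k:=\sqrt n\,\Delta_kD_k^{-1},\qquad \hat J_k:=D_kJ_kD_k^{-1}.
$$
Unrolling (8) with (9) gives
$$
(E_{k+1})_{jl}=-\sum_{i=1}^kc_i\Big(\hat\Delta_i-\mathbb E_i[\hat\Delta_i]+\hat\Delta_i\hat J_i(I-\hat J_i)^{-1}\Big)_{jl},\qquad c_i:=\frac{(1-\alpha\lambda_l)^{k-i}(D_i)_{ll}}{(D_{k+1})_{ll}}. \tag{11}
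$$
The weights $c_i$ depend on $k$ and $l$ and are deterministic. We claim that
$$
0\le c_i\le2,\qquad \sum_{i=1}^kc_i\lesssim\frac1\alpha. \tag{12}
$$
Indeed, $\rho^{k-i}h_i\le h_k$ and $D_{k+1}\succeq D_k/2$, so
$$
c_i\le\frac{2}{(D_k)_{ll}}\Big(\sqrt n(1-\alpha\lambda_l)^{k-1}+\rho^{k-i}h_k\Big)\le2 .
$$
If $\sqrt n\rho^{k-1}\ge1$, then $k\lesssim1/\alpha$ and (12) follows. Otherwise $(D_k)_{ll}\ge h_k\ge\sqrt n\rho^{k-1}$. Then $c_i\le2(\rho^{k-1}+\rho^{k-i})\le4\rho^{k-i}$, and (12) follows again.

**Step 3: the induction hypothesis.** Call $k$ *good* if, for all $i\le k$, $M_i$ is invertible and all entries of $E_i$ are at most $\Pi^{-C_1}$ in absolute value. The absolute constant $C_1\ge0$ is fixed below, and the constants in $\lesssim$ do not depend on it. The index $1$ is good.

Let $k$ be good. Lemma 3.5 and (10) give
$$
\|(T_kD_k^{-1})_{[j]}\|\lesssim n^{-1/2},\qquad \|(Y_k)_{[j]}\|\lesssim1,\qquad \|M_k^{-1}D_k^{-1}\|=\|Y_kD_k^{-1}\|\lesssim h_k^{-1}. \tag{13}
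$$
Lemma 3.5 also gives $\|D_kv\|\lesssim\|\bar T_kv\|+\|v\|\le2\|\bar Y_kv\|$. We can therefore fix $C_1$ so large that every row of
$$
F:=(T_k-\bar T_k)(\bar Y_k^\top\bar Y_k)^{-1/2}
$$
has norm at most $\tau/\sqrt n$, where $\tau:=1/(2q^2)$. In particular, $\|F\|\le\tau$. Since $Y_k=(\bar U_k+F)(\bar Y_k^\top\bar Y_k)^{1/2}$, we have $\|Y_kv\|\ge\|\bar Y_kv\|/2$, and $U_k=(\bar U_k+F)B$ with $\|B\|\le(1-\tau)^{-1}$. Hence
$$
\|(U_k)_{[j]}\|\lesssim n^{-1/2},\qquad \|D_kM_k\|\lesssim1. \tag{14}
$$
Moreover, $\|P_\Omega F\|\le\tau\sqrt{q/n}\le p^{-1}(np)^{-1/2}$. By Weyl's inequality, for all $l$ and $\Omega$,
$$
\sigma_l(P_\Omega U_k)^2+\frac1{np}\le\Big(\frac{1+1/p}{1-\tau}\Big)^2\Big(\sigma_l(P_\Omega\bar U_k)^2+\frac1{np}\Big).
$$
Taking the product over $l$ yields $w(U_k,\Omega)\le e^3\bar w_k$.

Now consider one sample, with gradient $g$ and residual $r$ at $U_k$. Incoherence gives $\|r\|\le\|P_\Omega x\|\lesssim n^{-1/2}$. Since $Y_ks\in\operatorname{span}U_k$, we also have $\|r\|\le\|P_\Omega(\xi-T_ks)\|$. By (10) and (13), these two bounds give $\|r\|\lesssim h_k/\sqrt n$. Lemma 3.2 and $\|P_\Omega U_\star\|\lesssim n^{-1/2}$ then give
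$$
\|g_{[j]}\|\lesssim h_k\bar w_k\big(\sqrt n\,\mathbf 1_{\{j\in\Omega\}}+1\big),\qquad \|U_\star^\top g\|\lesssim h_k\bar w_k .
$$
The factor $h_k$ cancels the factor $h_k^{-1}$ in (13). Thus each entry of $\hat\Delta_k$ or $\hat J_k$ is $\alpha/b$ times a sum of $b$ conditionally independent copies of a variable $X$ with
$$
|X|\lesssim\bar w_k\big(n\mathbf 1_{\{j\in\Omega\}}+\sqrt n\big) \tag{15}
$$
for some $j$. Let $X':=X\mathbf 1_{\{\bar w_k\le\Gamma\}}$. Lemma 3.2, applied to $\bar U_k$, gives
$$
|X'|\lesssim n\Gamma,\qquad \mathbb E_k[X'^2]\lesssim\Gamma\,\mathbb E_\Omega\big[\bar w_k(n^2\mathbf 1_{\{j\in\Omega\}}+n)\big]\lesssim n\Gamma. \tag{16}
$$

Finally, all entries of $\mathbb E_k[\hat\Delta_k]$ and $\mathbb E_k[\hat J_k]$ are $\lesssim\alpha$ in absolute value. For $\hat\Delta_k$, this follows from (9) and (13). For $\hat J_k$, we need $\|D_kM_kM_k^\top D_k^{-1}\|\lesssim1$. If $h_k=1$, this follows from (14) and $D_k\succeq I$. If $h_k<1$, it follows from (10), which then reads $h_kI\preceq D_k\preceq2h_kI$.

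**Step 4: concentration.** Fix an entry of $\hat\Delta_i$ or $\hat J_i$, and let $\zeta_i$ be its deviation from its conditional mean. Define $\zeta_i'$ in the same way with $X'$ in place of $X$. Set both to zero if $i$ is not good; this is determined before the $i$-th mini-batch is drawn.

Let $u_i:=\mathbb E_\Omega[\bar w_i\mathbf 1_{\{\bar w_i>\Gamma\}}]$. By Lemma 3.5, Markov's inequality and $\Gamma\ge1$, outside an event of probability $\delta/4$ we have $\sum_{i\le K}u_i\le1/(nb)$, and none of the $Kb$ samples has $\bar w_i>\Gamma$. By (15),
$$
\sum_{i\le K}|\zeta_i-\zeta_i'|\lesssim\alpha n\sum_{i\le K}u_i\le\omega. \tag{17}
$$

We use Freedman's inequality (Freedman, 1975) in the following form. If martingale differences are bounded by $B$ and their conditional variances sum to at most $v$, then their sum is $\mathcal O(\sqrt{vt}+Bt)$ with probability at least $1-2e^{-t}$. We apply it sample by sample, with $t$ a large constant multiple of $L$. By (12) and (16),
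$$
\Big|\sum_{i\le k}c_i\zeta_i'\Big|\lesssim\sqrt{\frac{\alpha n\Gamma}b}+\frac{\alpha n\Gamma}b\lesssim\sqrt\omega,\qquad |\zeta_i'|\lesssim\sqrt{\frac{\alpha^2n\Gamma}b}+\frac{\alpha n\Gamma}b\lesssim\omega .
$$
We apply it once more to the variables $c_i\zeta_i'^2$, capped at the level given by the second bound and then centered. Since $\mathbb E_i[\zeta_i'^2]\lesssim\alpha\omega$, this gives $\sum_{i\le k}c_i\zeta_i'^2\lesssim\omega$.

There are $\mathcal O(Kn^3)$ such inequalities, so all of them hold outside a further event of probability $\delta/4$. Combining them with (17) gives
$$
\Big|\sum_{i\le k}c_i\zeta_i\Big|\lesssim\sqrt\omega,\qquad |\zeta_i|\lesssim\omega,\qquad \sum_{i\le k}c_i\zeta_i^2\lesssim\omega. \tag{18}
$$

**Step 5: closing the induction.** Let $k\le K$ be good. For $i\le k$, we have $\|\hat J_i\|\lesssim\omega$, so $\|\hat J_i\|\le1/2$ if $C$ is large. Hence $M_{k+1}$ is invertible, (11) is valid, and
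$$
\big|\big(\hat\Delta_i\hat J_i(I-\hat J_i)^{-1}\big)_{jl}\big|\le\|(\hat\Delta_i)_{[j]}\|^2+\|\hat J_i\|^2 .
$$
By (11), (12) and (18),
$$
|(E_{k+1})_{jl}|\lesssim\sqrt\omega+\omega+\alpha^2\sum_{i\le k}c_i\lesssim\sqrt\omega .
$$
This is at most $\Pi^{-C_1}$ if $C$ is large, so $k+1$ is good. Consequently, for all $k\le K+1$,
$$
\|T_k\|_F\le\|\bar T_k\|_F+n^{-1/2}\|E_k\|_F\|D_k\|\lesssim\sqrt n\rho^{k-1}+\varsigma\sqrt\omega .
$$
The total failure probability is at most $\delta$. ∎

Case (c) yields a method that completes the whole matrix in polynomial time.

**Corollary 3.6.** *For every $\eta>0$, there is a constant $C_\eta$ for which the following holds. In case (c) of Theorem 3.4, let $\varsigma=0$, $q=p+1$ and $\varepsilon\in(0,1)$. Suppose that we observe*
$$
N\ge\Big(\frac{p}{\lambda\delta}\Big)^{C_\eta}\Big(n\log\frac2\varepsilon\Big)^{1+\eta}
$$
*columns. Run RSGD once through them, with $b=1$ and the largest admissible step size. Then fit each column to $U_{N+1}$ by least squares on its observed entries. With probability at least $1-2\delta$, every column is recovered with Euclidean error at most $\varepsilon$.*

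*Proof.* Write $U_\star=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian, so that $\sigma_p(P_\Omega U_\star)\ge\sigma_p(P_\Omega Z)/\|Z\|$. The Gaussian bounds in Appendix C show that, with probability at least $1-\delta$, all $N$ sets $\Omega$ satisfy $\sigma_p(P_\Omega U_\star)\ge e^{-C_2L}$ for an absolute constant $C_2$.

Let $U:=U_{N+1}$ and $d:=\operatorname{dist}(U,U_\star)$. The fit reproduces $UU^\top x$ exactly, and $\|x-UU^\top x\|\le d$. Its error is thus at most $d(1+1/\sigma_p(P_\Omega U))$, where $\sigma_p(P_\Omega U)\ge\sigma_p(P_\Omega U_\star)-\sqrt2\,d$. By Theorem 3.4, it suffices that $N\ge\Pi^{C_3}n\Gamma\log(2/\varepsilon)$ for an absolute constant $C_3$.

For any $\eta'>0$, we have $2\sqrt{L\log(p+1)}\le\eta'L+\log(p+1)/\eta'$. Hence $\Pi^{C_3}\Gamma\le(p/(\lambda\delta))^{C(\eta')}(nN)^{2\eta'}$. Choosing $\eta'<1/2$ with $(1+2\eta')/(1-2\eta')\le1+\eta$ finishes the proof. ∎

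## 4 Lower bounds

We now show that neither the condition $q\ge p+1$ nor the exponential form of $\Gamma$ in case (a) can be removed by another method.

**Theorem 4.1.** *Let $4\le\mu\le n/p$ and $N\ge1$. Suppose that either $q\le p$, or*
$$
q=p+1\quad\text{and}\quad N\le\frac{n}{6(p+1)}\Big(\frac\mu5\Big)^p .
$$
*Let $\hat U$ be any estimator based on $N$ observations $(\Omega,P_\Omega x)$. Then there is a model satisfying Assumption 3.1, with $\varsigma=0$, $\lambda\ge1/(4p+8)$ and a $\mu$-incoherent $U_\star$, for which*
$$
\mathbb P\Big(\operatorname{dist}(\hat U,U_\star)\ge\frac1{48pNn^{2p}}\Big)\ge\frac13 .
$$

*Proof.* Let $n_0:=\lceil4n/\mu\rceil$, so that $4p\le n_0\le\min\{n,5n/\mu\}$. Let $t_j:=\cos(\pi(j-\frac12)/n_0)$. Consider the vectors $(P(t_1),\dots,P(t_{n_0}),0,\dots,0)$ for polynomials $P$ of degree less than $p$. The discrete cosine basis is an orthonormal basis $Z_0$ of this space. Its nonzero rows have squared norms in $[1/n_0,\,2p/n_0]$, so $Z_0$ is $(\mu/2)$-incoherent.

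Let $z^\top$ be the first row of $Z_0$, and set
$$
\tau:=\frac1{12pNn^{2p-1}},\qquad Z_1:=Z_0+\tau e_1z^\top .
$$
The two candidate models are $x=Z_0s$ and $x=Z_1s$, with $s$ uniform on the ball of radius $1/2$. Since $I\preceq Z_1^\top Z_1\preceq(1+\tau)^2I$, both have the stated properties. The distance between their subspaces is at least
$$
\frac{\tau\|z\|\sqrt{1-\|z\|^2}}{1+\tau}\ge\frac{\tau}{2\sqrt n}.
$$

Call $\Omega$ *informative* if it contains $1$ and at least $p$ other indices not exceeding $n_0$. This is impossible if $q\le p$. If $q=p+1$, its probability is at most $\frac{p+1}n(n_0/n)^p\le1/(6N)$.

If $1\notin\Omega$, the two models give the same observation. Suppose that $1\in\Omega$ and $\Omega$ is not informative. Then the polynomial
$$
P(t):=\prod_{j\in\Omega,\ 2\le j\le n_0}\frac{t-t_j}{t_1-t_j}
$$
has degree less than $p$. Since $t_1-t_j\ge4/n_0^2$, it gives a vector $v$ with $P_\Omega Z_0v=e_1$ and $\|v\|\le n^{2p-1}$. Thus
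$$
P_\Omega Z_1=P_\Omega Z_0(I+\tau vz^\top),\qquad u:=\|\tau vz^\top\|\le\frac1{12pN}.
$$
The map $I+\tau vz^\top$ sends the ball to a set lying between its dilations by $1-u$ and $1+u$. Given $\Omega$, the two observations therefore have total variation distance at most $1-\big(\frac{1-u}{1+u}\big)^p\le2pu\le1/(6N)$.

Hence the laws of all $N$ observations have total variation distance at most $1/3$. No subspace is at distance less than $\tau/(4\sqrt n)$ from both candidates. Under one of the two models, the error is therefore at least $\tau/(4\sqrt n)\ge(48pNn^{2p})^{-1}$ with probability at least $1/3$. ∎

## 5 Conclusion

Weighting the least-squares loss by a Gram determinant makes matrix completion a smooth problem whose expectation is PCA and whose stochastic gradients vanish at the solution for noiseless data. With fresh uniformly random observations of bounded noiseless columns, row-wise adaptive methods with a small constant step size converge globally at a linear rate. For fixed rank, coherence and conditioning, RSGD needs a nearly linear number of columns with $p+1$ entries each. No method has a worst-case linear rate with fewer entries per column.

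The analysis does not cover entrywise preconditioners for $p\ge2$, repeated passes over the same entries, or nonuniform sampling. Our quantitative sample bounds are for RSGD only, and we have not tested the loss numerically.

## A Proof of Proposition 2.1

Let $n=2k+1$ and $x=(1,y)$, where $y$ has $k$ entries equal to $1$ and $k$ entries equal to $1/10$. After normalization, $x$ is $2$-incoherent. Up to a positive factor, the expected loss at $\operatorname{span}u$ is
$$
F(u):=\sum_{i<j}\frac{(u_ix_j-u_jx_i)^2}{u_i^2+u_j^2}
$$
wherever the denominators are nonzero. Near a point whose only zero entries are $u_i$ and $u_j$, the term $\{i,j\}$ is nonconstant and homogeneous of degree zero, and all other terms are smooth. So $F$ is discontinuous and has an unbounded gradient.

Use the chart $u=(t,y+v)$ with $v\perp y$, and consider the compact set $\mathcal K:=\{-1\le t\le0,\ \|v\|\le1/20\}$. We have $F(t,y)=k\varphi(t)$, where
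$$
\varphi(t):=(1-t)^2\Big(\frac1{1+t^2}+\frac1{1+100t^2}\Big),\qquad \varphi(0)=2,\quad\varphi(-1)>2,\quad\varphi(-\tfrac15)<1.7 .
$$
On $\mathcal K$, all entries of $y+v$ lie in $[1/20,\,21/20]$. By Lagrange's identity, the terms not involving the first coordinate sum to at least $\|y\|^2\|v\|^2/3\ge k\|v\|^2/3$. Each remaining term is Lipschitz in $v_j$ with an absolute constant. Hence
$$
F(t,y+v)\ge k\varphi(t)+\frac k3\|v\|^2-C\sqrt k\,\|v\| .
$$
For large $k$, this exceeds $F(t,y)$ if $\|v\|=1/20$, and it exceeds $F(-\frac15,y)$ if $t\in\{-1,0\}$. The minimum over $\mathcal K$ is therefore attained in the interior. Its value is positive because $t<0$, whereas $F(x)=0$. ∎

## B Proof of Lemma 3.2

Let $S$ and $cU$ be the two terms of (3). We have $\|A\|^2=\det(G)\|\operatorname{adj}G\|$ and $\det G+\|\operatorname{adj}G\|/(np)\le\pi_pw$. The arithmetic–geometric mean inequality gives $\|A\|\le\frac12\sqrt{np}\,\pi_pw$. The first claim follows from $A=P_\Omega A$, $\|r\|\le\|P_\Omega x\|$ and (1).

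Expanding in principal minors and using the Cauchy–Binet formula gives
$$
w=\frac1{\pi_p}\sum_{\mathcal I\subset\{1,\dots,p\}}(np)^{|\mathcal I|-p}\det G_{\mathcal I\mathcal I},\qquad \det G_{\mathcal I\mathcal I}=\sum_{\mathcal S\subset\Omega,\ |\mathcal S|=|\mathcal I|}\det(U_{\mathcal S\mathcal I})^2. \tag{19}
$$
The numbers $\det(U_{\mathcal S\mathcal I})^2$ sum to $1$ over all $\mathcal S$, so $\mathbb E_\Omega[\det G_{\mathcal I\mathcal I}]=\pi_{|\mathcal I|}$. By (1), $\pi_{|\mathcal I|}\le n^{p-|\mathcal I|}\pi_p$. Thus $\mathbb E_\Omega[w]\le(1+1/p)^p\le e$.

Over the sets $\mathcal S$ containing $j$, the same numbers sum to $\sum_{l\in\mathcal I}U_{jl}^2\le\|U_{[j]}\|^2$. For $j\notin\mathcal S$, (1) gives $\mathbb P(\mathcal S\cup\{j\}\subset\Omega)\le\pi_{|\mathcal I|}q/n$. Hence
$$
\mathbb E_\Omega[\mathbf 1_{\{j\in\Omega\}}\det G_{\mathcal I\mathcal I}]\le\pi_{|\mathcal I|}\big(\|U_{[j]}\|^2+q/n\big).
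$$
Summing as before proves the last claim. ∎

## C Proof of Lemma 3.5

We use three standard facts.

- A standard Gaussian $p\times p$ matrix satisfies $\mathbb P(\sigma_p\le u/\sqrt p)\le3u$ (Sankar et al., 2006).
- For $n'\ge p$, the singular values of a standard Gaussian $n'\times p$ matrix lie within $\sqrt p+u$ of $\sqrt{n'}$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001).
- If $U$ is uniform on $\mathrm{St}(i,n)$ and $|\Omega|=q\ge i$, then $\det(U^\top P_\Omega U)$ is distributed as a product of independent $\mathrm{Beta}(\frac{q-l}2,\frac{n-q}2)$ variables, $0\le l<i$ (Muirhead, 1982, Section 3.3). A beta variable with second parameter zero equals $1$.

**The event $\mathcal A$.** Realize $\operatorname{span}U_1$ as the span of a standard Gaussian matrix $Z$. Then $T_1=Z_\perp(U_\star^\top Z)^{-1}$, where $Z_\perp:=(I-U_\star U_\star^\top)Z$. By the first two facts and $n\ge2p$, with probability at least $1-\delta/4$,
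$$
\sqrt n\lesssim\sigma_p(T_1)\le\|T_1\|\lesssim\sqrt n .
$$
(If $n=\mathcal O(p+L)$, we bound $\sigma_p(Z_\perp)$ from below by the first fact; otherwise we use the second.)

Let $V$ be an orthonormal basis of $\operatorname{span}T_1$, which is a uniformly random subspace of the orthogonal complement of $U_\star$. Then $\|V_{[j]}\|^2$ is dominated by a $\mathrm{Beta}(\frac p2,\frac{n-2p}2)$ variable, whose $t$-th moment is at most $((p+2t)/(n-p))^t$. Markov's inequality with $t=\lceil L\rceil+3$ shows that $\|V_{[j]}\|^2=\mathcal O((p+L)/n)$ for all $j$, with probability at least $1-\delta/8$. In case (c), the same argument shows that $U_\star$ is $C_0L$-incoherent with probability at least $1-\delta/8$.

Let $\mathcal A$ be the intersection of these events. On $\mathcal A$, we have $\|(T_1)_{[j]}\|\le\|V_{[j]}\|\,\|T_1\|\lesssim1$. Since $\operatorname{span}\bar U_k\subset\operatorname{span}[U_\star,V]$, there is an absolute constant $C_4$ with
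$$
\|(\bar U_k)_{[j]}\|^2\le\|(U_\star)_{[j]}\|^2+\|V_{[j]}\|^2\le C_4\bar\mu p/n. \tag{20}
$$
This proves the first claim.

For the second claim, note that a moment bound $\mathbb E[\mathbf 1_{\mathcal A}\bar w_k^{t+1}]\le B^{t+1}$ suffices whenever
$$
\Gamma\ge B\,(8Be^L)^{1/t}. \tag{21}
$$

**Case (a).** Let $y:=\frac nq\|P_\Omega\bar U_k\|_F^2$. Convexity gives $-\log(1-i/q)\le-\frac pq\log(1-i/p)$ for $0\le i<p$. Hence $(q/n)^p/\pi_p\le(p^p/p!)^{p/q}\le e^{p^2/q}$. The arithmetic–geometric mean inequality then gives
$$
\bar w_k\le e^{p^2/q}\Big(\frac yp+\frac1{qp}\Big)^p. \tag{22}
$$
On $\mathcal A$, (20) gives $y\le C_4\bar\mu p$. So $\bar w_k\le(C_0\bar\mu)^p=\Gamma$ for every $\Omega$.

**Case (b).** By (22), $\bar w_k\le e^{1+y-p}$. Given an outcome in $\mathcal A$, the variable $y$ has mean $p$. It is a sum of $q$ numbers in $[0,y_0]$, where $y_0:=C_4\bar\mu p/q$, sampled without replacement. Its exponential moments are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). Hence
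$$
\mathbb E_\Omega[e^{u(y-p)}]\le e^{u^2y_0p}\qquad\text{for }0\le uy_0\le1 .
$$
Take $t=\lceil L\rceil$ and $u=t+1$. The assumption on $q$ gives $uy_0p\le1$, so the moment bound holds with $B=e^2$. The right-hand side of (21) is then bounded by an absolute constant.

**Case (c).** Rotating both $U_\star$ and $U_1$ rotates $\bar U_k$ in the same way, so $\bar U_k$ is uniform on $\mathrm{St}(p,n)$. The beta variable in the third fact has $(t+1)$-th moment
$$
\prod_{i=0}^{t}\frac{q-l+2i}{n-l+2i}\le\Big(\frac{q-l}{n-l}\Big)^{t+1}\exp\Big(\frac{t(t+1)}{q-l}\Big).
$$
Since $\sum_{l=0}^{p-1}1/(q-l)\le\log(p+1)$, each minor in (19) has $(t+1)$-th moment at most $\big(\pi_{|\mathcal I|}(p+1)^t\big)^{t+1}$. Minkowski's inequality and the summation in Appendix B give the moment bound with $B=e(p+1)^t$. For $t=\lceil\sqrt{L/\log(p+1)}\,\rceil$, the right-hand side of (21) is at most
$$
8e^2(p+1)^2\exp\big(2\sqrt{L\log(p+1)}\big)\le\Gamma .
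$$
This proves the second claim in all three cases. ∎
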